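\documentclass[10pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue!50!black,citecolor=blue!50!black,urlcolor=blue!50!black]{hyperref}
\usepackage[capitalise,noabbrev]{cleveref}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\Th}{\Theta}
\newcommand{\nTh}{\lVert\Theta\rVert}
\newcommand{\rt}{\underline{\mathbf{1}}}

\title{\textbf{Cliques in arithmetic progression: a short proof\\ that RoleWalk and 1-WL are incomparable}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
RoleWalk embeds a node by summarising the first $L$ steps of a lazy random walk started there.
Its main theoretical result, due to Chenebaux, says that it counts triangles in regular graphs, that without its optional curvature block it is incomparable with the Weisfeiler--Leman test (1-WL) for $L\in\{2,3\}$, and that it cannot separate distance-regular graphs with equal intersection arrays.
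The original proof of incomparability evaluates the walk on two pairs of graphs and refers to an exact computation by machine for the second; distance-regular graphs get a separate argument with distance matrices.
We derive both negative statements from one induction, without evaluating the walk on any counterexample.
Our graphs are chains of cliques, and they work because the middle term of a three-term arithmetic progression is a third of its sum.
The same argument gives more than was claimed: incomparability holds for every $L\ge2$, on nodes that 1-WL separates in two rounds.
\end{abstract}

\section{Introduction}

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=1.5cm,y=1.1cm,
  cl/.style={circle,draw,fill=white,minimum size=7mm,inner sep=0pt}]
\draw[line width=2pt,gray] (-3,1)--(3,1);
\draw[line width=2pt,gray] (-3,0)--(3,0);
\foreach \i/\m in {-3/4,-2/3,-1/2,1/2,2/3,3/4} {\node[cl] at (\i,1) {$\m$};}
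\foreach \i/\m in {-3/1,-2/1,-1/1,1/3,2/5,3/7} {\node[cl] at (\i,0) {$\m$};}
\node[cl,fill=black!20] at (0,1) {$1$};
\node[cl,fill=black!20] at (0,0) {$1$};
\node at (-3.8,1) {$G_3$};
\node at (-3.8,0) {$G'_3$};
\end{tikzpicture}
\caption{The counterexample for three steps, which also serves for two. A circle is a clique of the size shown, a bar joins two cliques completely, and the root is shaded. Read outwards from the root, the sizes on each side form an arithmetic progression. Both graphs have $1,4,6,8$ nodes at distances $0,1,2,3$ from the root.}
\label{fig:chains}
\end{figure}

The two roots in \cref{fig:chains} are easy to tell apart: one has a neighbour of degree 2, and the other has only neighbours of degree 5.
For three steps, however, a lazy random walk spreads from both in exactly the same way.

Such pairs mark the limits of RoleWalk \citep{chenebaux2026}, a structural embedding that records the probabilities of a short walk and the law of its distance to the start.
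The central theoretical result of that paper, its Proposition~3 (Expressiveness), has three parts.
\emph{Triangles:} RoleWalk separates some graphs that 1-WL \citep{weisfeiler1968} does not.
\emph{Incomparability:} with two or three steps, it confuses some nodes that 1-WL separates.
\emph{Distance-regular graphs:} on these it sees only the intersection array.

The difficulty lies in the second part, where two rooted graphs with different degree patterns must carry the same walk distributions.
The proof in \citep{chenebaux2026} lists the two-step distribution on a pair of 15-node graphs.
It then attaches a leaf and lists the three-step distribution, referring to a rational computation released with the code.
The third part is proved independently, by expanding powers of $I+A$ in the distance matrices of the graph.

Our proof rests on one cancellation.
Place a clique of $m$ nodes between cliques of $m-s$ and $m+s$ nodes.
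Each of its $m$ nodes splits its mass into $3m$ equal shares, so if each holds mass $q$, the clique sends $q/3$ to every node it touches.
Neither $m$ nor $s$ survives, although $m$ fixes the degrees that 1-WL reads.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{A proof without computation} of the whole expressiveness result (\cref{sec:theory}, \cref{app:proofs}). One lemma replaces the two numerical verifications and the distance-matrix argument. No outside result is used.
\item \textbf{A stronger statement} from the same proof: every $L\ge2$ in place of $L\in\{2,3\}$, and two rounds of 1-WL in place of $L$.
\item \textbf{Smaller counterexamples}, which the main proof does not need (\cref{app:results}): 7 nodes for $L=2$ and 8 nodes for all $L\ge3$, against 15 and 16 for $L=2,3$ in \citep{chenebaux2026}.
\end{itemize}

\section{Related work}

\paragraph{Walks and 1-WL.}
The embedding and the result we reprove are due to \citet{chenebaux2026}, whose proof is the only earlier one we know.
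The two-step example given there works because $\frac15+\frac3{15}=\frac4{10}$, so the idea of balancing reciprocal degrees around the root is already present in it.
\citet[Proposition~4.7]{bao2025} show that the return probabilities of the simple walk are incomparable with 1-WL on nodes, and \citet{arvind2023} construct graphs that 1-WL separates although they agree on invariants built from walk counts.
These results concern other invariants: for RoleWalk, entire rows of powers of the normalised lazy walk have to be matched.

\paragraph{Lumping.}
\Cref{lem:layers} is a finite-horizon form of exact lumpability of Markov chains, the condition under which distributions that are uniform on blocks remain so \citep{buchholz1994}.
Reducing a walk on a distance-regular graph \citep{brouwer1989} to its distance from the start is classical \citep[Section~7.3]{aldousfill}.
The 8-node example in \cref{app:results} uses ordinary lumpability \citep{kemeny1960} together with reversibility.

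\paragraph{Antitrees.}
Rooted graphs whose consecutive spheres are completely joined are called antitrees, and are a standard source of examples for diffusion on graphs \citep{keller2011,cushing2018}.
Each side of our chains is a finite antitree with its spheres filled in to cliques.
The cancellation above is the one behind Doob's $h$-transform: an arithmetic progression is a harmonic function on a path.

\paragraph{Positioning.}
We claim no novelty for the lemma, and our triangle count is that of \citep{chenebaux2026}, phrased with walks.
The contribution is the choice of graphs, which makes incomparability and the distance-regular case two instances of the same elementary fact.

\section{Method}\label{sec:method}

As in the original statement, graphs are finite, simple, undirected and unweighted, and walks are exact (no pruning).

\paragraph{Lazy walk.}
Let $N[x]$ consist of $x$ and its neighbours, and put $n_x=|N[x]|$.
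From $x$, the walker moves to a uniformly random node of $N[x]$.
The probability $p^w_{uj}$ of going from the root $u$ to $j$ in $w$ steps therefore satisfies
\begin{equation}\label{eq:walk}
p^0_{uj}=\delta_{uj},\qquad p^{w+1}_{uj}=\sum_{x\in N[j]}\frac{p^w_{ux}}{n_x}.
\end{equation}
The \emph{layer} $S_k$ is the set of nodes at distance $k$ from $u$.
In view of \eqref{eq:walk}, we define the \emph{weight} of a set $S$ of nodes as
\[
\omega(S)=\sum_{x\in S}\frac1{n_x}.
\]

\paragraph{Embedding.}
Fix a finite non-empty set $\Th$ of positive frequencies, with $\nTh^2=\sum_{\theta\in\Th}\theta^2$.
RoleWalk with $L$ steps lists, for $1\le w\le L$, the real and imaginary parts of $\phi^w_u(\theta)$ for $\theta\in\Th$, and the numbers $\nTh\,s^w_u(k)$ for $0\le k\le w$, where
\begin{equation}\label{eq:emb}
\phi^w_u(\theta)=\sum_j\big(e^{i\theta p^w_{uj}}-1\big),\qquad s^w_u(k)=\sum_{j\in S_k}p^w_{uj}.
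\end{equation}

\paragraph{Optional curvature.}
An edge $xy$ has curvature $|N[x]\cap N[y]|/\max(n_x,n_y)$.
The curvature of a node is the average over its edges, or 0 if it has none.
The curvature block appends, for each $w$, the mean and standard deviation of the node curvature under $p^w_u$, both multiplied by $\nTh$.

\paragraph{The 1-WL test.}
All nodes start with the same colour.
In each round, the new colour of a node is the pair formed by its old colour and the multiset of its neighbours' old colours.
Thus one round reads the degree, two rounds read the neighbours' degrees, and nodes once separated stay separated.
A colouring or an embedding separates two graphs if its multisets of values on them differ.

\paragraph{Chains of cliques.}
A sequence of positive integers describes a \emph{chain}: take disjoint cliques of these sizes and add all edges between consecutive cliques.
The root is a clique of size one, written $\rt$.
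We use the two chains
\begin{equation}\label{eq:chains}
G_L=(L+1,\dots,3,2,\rt,2,3,\dots,L+1),\qquad
G'_L=(1,\dots,1,1,\rt,3,5,\dots,2L+1),
\end{equation}
each with $L$ cliques on either side of the root (\cref{fig:chains}).

\section{Properties}\label{sec:theory}

Both statements of this section are proved in \cref{app:proofs}.
The first lets us compare two walks without evaluating either.

\begin{lemma}[Equal weights, equal embeddings]\label{lem:layers}
Let $L\ge1$, and consider two connected rooted graphs whose corresponding layers have equal sizes.
Suppose there are numbers $R_{k\ell}$ such that, in both graphs,
\[
\omega\big(N[j]\cap S_\ell\big)=R_{k\ell}\qquad\text{for all $k$, all $j\in S_k$ and all $0\le\ell<L$.}
\]
Then, without curvature, the two roots have the same $L$-step embedding for every $\Th$.
\end{lemma}

The intersection is empty when $|k-\ell|>1$, so only $|k-\ell|\le1$ needs checking.

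\begin{proposition}[Expressiveness]\label{prop:expr}
\leavevmode
\begin{itemize}
\item[\textbf{(a)}] In a $d$-regular graph, a node $u$ lying in $t_u$ triangles has $s^2_u(1)=(2d+2t_u)/(d+1)^2$.
For $L\ge2$, RoleWalk therefore separates any two $d$-regular graphs with different numbers of triangles.
These include pairs that 1-WL does not separate, such as a hexagon and two disjoint triangles.
\item[\textbf{(b)}] For every $L\ge2$, the roots of $G_L$ and $G'_L$ are separated by two rounds of 1-WL, hence by $L$ rounds.
Without curvature, they have the same $L$-step embedding for every $\Th$.
With \textbf{(a)}, this makes the two methods incomparable.
\item[\textbf{(c)}] All nodes of all distance-regular graphs with a given intersection array have the same embedding, for every $L$, whether or not curvature is included.
\end{itemize}
\end{proposition}

This contains Proposition~3 of \citep{chenebaux2026}, where (b) is asserted for $L\in\{2,3\}$ and $L$ rounds.
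Two rounds cannot be lowered to one, because $s^1_u(0)=1/n_u$ gives RoleWalk the degree.

\section{Limitations}

\begin{itemize}
\item \textbf{Curvature.} Like the original, part (b) concerns the embedding without curvature.
\item \textbf{Size.} The chains \eqref{eq:chains} are chosen to make the proof short, and have $L^2+3L+1$ nodes. The smaller pairs of \cref{app:results} take a little more checking.
\item \textbf{Scope.} The other propositions of \citep{chenebaux2026}, on locality, the kernel reading, mixed probes and pruning, are independent of this one. They have direct proofs from the definitions, which we do not revisit.
\end{itemize}

\section{Conclusion}

Both blind spots of RoleWalk in \cref{prop:expr} have the same cause: the walk stays uniform on each layer, and then only the sizes of the layers and the weights $R_{k\ell}$ matter.
In a distance-regular graph the intersection array fixes these weights.
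In a chain of cliques an arithmetic progression fixes them while leaving the degrees free, and this yields incomparability with 1-WL at every walk length from two on.

\begin{thebibliography}{10}

\bibitem[Aldous and Fill(2002)]{aldousfill}
D.~Aldous and J.~A. Fill.
\newblock \emph{Reversible Markov Chains and Random Walks on Graphs}.
\newblock Unfinished monograph, 2002.

\bibitem[Arvind et~al.(2023)]{arvind2023}
V.~Arvind, F.~Fuhlbr{\"u}ck, J.~K{\"o}bler, and O.~Verbitsky.
\newblock On a hierarchy of spectral invariants for graphs.
\newblock \emph{arXiv:2310.04391}, 2023.

\bibitem[Bao et~al.(2025)]{bao2025}
L.~Bao, E.~Jin, M.~Bronstein, {\.I}.~{\.I}. Ceylan, and M.~Lanzinger.
\newblock Homomorphism counts as structural encodings for graph learning.
\newblock In \emph{ICLR}, 2025. arXiv:2410.18676.

\bibitem[Brouwer et~al.(1989)]{brouwer1989}
A.~E. Brouwer, A.~M. Cohen, and A.~Neumaier.
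\newblock \emph{Distance-Regular Graphs}.
\newblock Springer, 1989.

\bibitem[Buchholz(1994)]{buchholz1994}
P.~Buchholz.
\newblock Exact and ordinary lumpability in finite {M}arkov chains.
\newblock \emph{Journal of Applied Probability}, 31(1):59--75, 1994.

\bibitem[Chenebaux(2026)]{chenebaux2026}
M.~Chenebaux.
\newblock {RoleWalk}: training-free structural embeddings for directed graphs that transfer across graphs.
\newblock \emph{arXiv:2611.09189}, 2026.

\bibitem[Cushing et~al.(2018)]{cushing2018}
D.~Cushing, S.~Liu, F.~M{\"u}nch, and N.~Peyerimhoff.
\newblock Curvature calculations for antitrees.
\newblock \emph{arXiv:1801.09400}, 2018.

\bibitem[Keller et~al.(2011)]{keller2011}
M.~Keller, D.~Lenz, and R.~K. Wojciechowski.
\newblock Volume growth, spectrum and stochastic completeness of infinite graphs.
\newblock \emph{arXiv:1105.0395}, 2011.

\bibitem[Kemeny and Snell(1960)]{kemeny1960}
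J.~G. Kemeny and J.~L. Snell.
\newblock \emph{Finite Markov Chains}.
\newblock Van Nostrand, 1960.

\bibitem[Weisfeiler and Leman(1968)]{weisfeiler1968}
B.~Weisfeiler and A.~Leman.
\newblock The reduction of a graph to canonical form and the algebra which appears therein.
\newblock \emph{NTI, Series 2}, 1968.

\end{thebibliography}

\clearpage
\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of \cref{lem:layers}]
We claim that for $w\le L$, the probability $p^w_{uj}$ takes a single value $q_w(k)$ for $j\in S_k$, the same in both graphs.
This holds for $w=0$.
If it holds for some $w<L$, then the walker is still in the layers $\ell<L$, and grouping \eqref{eq:walk} by layer gives
\[
p^{w+1}_{uj}=\sum_{\ell<L}R_{k\ell}\,q_w(\ell)\qquad(j\in S_k),
\]
where empty layers are omitted. This is the claim for $w+1$.
Since the layers have equal sizes, the sums \eqref{eq:emb} agree term by term.
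\end{proof}

\begin{proof}[Proof of \cref{prop:expr}]
(a) The $(d+1)^2$ two-step lazy walks from $u$ are equally likely.
Among those ending at a neighbour of $u$, there are $2d$ that pause once and $2t_u$ that follow two sides of a triangle.
This is the formula.
So the multiset of embeddings of a $d$-regular graph determines its number of triangles, $\frac13\sum_u t_u$.
By induction on the round, 1-WL gives one and the same colour to all nodes of all $d$-regular graphs, so it separates no two of equal order.

\medskip
(b) In $G_L$ all neighbours of the root have degree 5, while in $G'_L$ one has degree 2.
Two rounds of 1-WL therefore separate the roots.

In both graphs, layer $k$ has $2k+2$ nodes for $1\le k\le L$; in particular the root has weight $1/5$.
On each side, the clique sizes, starting with the root, form an arithmetic progression.
In a clique of size $m$ in a layer $1\le\ell<L$, every node $x$ thus has $n_x=3m$, and \emph{the clique has weight $1/3$}.
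Now let $j\in S_k$, $\ell<L$ and $|k-\ell|\le1$.
Since $N[j]$ is the union of the clique of $j$ and the cliques next to it, we have in both graphs
\[
\omega\big(N[j]\cap S_\ell\big)=
\begin{cases}
1/5 & \text{if } \ell=0 \quad\text{(the root)},\\
2/3 & \text{if } (k,\ell)=(0,1) \quad\text{(two cliques)},\\
1/3 & \text{otherwise}\quad\text{(one clique)}.
\end{cases}
\]
\Cref{lem:layers} applies.

\medskip
(c) By definition, a distance-regular graph is connected and $d$-regular, and for any root, each $j\in S_k$ has $c_k$, $a_k$ and $b_k$ neighbours in $S_{k-1}$, $S_k$ and $S_{k+1}$; the intersection array specifies these numbers.
The weights of $N[j]$ in these three layers are then $c_k$, $a_k+1$ and $b_k$, each divided by $d+1$.
Counting the edges between consecutive layers gives $b_k|S_k|=c_{k+1}|S_{k+1}|$, so the array also fixes the layer sizes.
\Cref{lem:layers} thus applies to any two roots.
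Finally, every edge has curvature $(a_1+2)/(d+1)$, so the node curvature is the same constant on both graphs and the curvature blocks agree too.
\end{proof}

\section{Additional results}\label{app:results}

Nothing above depends on this appendix, in which embeddings are taken without curvature.
Letting the progressions decrease makes the chains smaller.

\begin{proposition}[Smaller chains]\label{prop:small}
For every $L\ge2$, the conclusion of \cref{prop:expr}(b) holds for a pair of chains with $L^2+L+1$ nodes each.
For $L=2$ they are $(1,2,\rt,2,1)$ and $(1,\rt,3,2)$, with 7 nodes.
\end{proposition}

\begin{proof}
A side of type $t$ has cliques of sizes $t,t-1,\dots,t-L+1$ in layers $1,\dots,L$, a final clique of size 0 being omitted.
Give one chain two sides of type $L$, and the other sides of types $L-1$ and $L+1$.
In both, layer $k$ has $2(L+1-k)$ nodes for $1\le k\le L$.
On a side of type $t$, a node $x$ of layer 1 has $n_x=1+t+(t-1)=2t$.
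So the neighbours of the two roots have different degrees, while every clique in layer 1 has weight $1/2$.
The cliques in layers $2\le\ell<L$ are non-empty and have weight $1/3$, as before, and both roots have weight $1/(2L+1)$.
\Cref{lem:layers} applies as in the proof of \cref{prop:expr}(b).
\end{proof}

If 1-WL is allowed a third round, one fixed pair serves for all walk lengths.

\begin{proposition}[One pair for all lengths]\label{prop:eight}
There are two connected rooted graphs with 8 nodes whose roots are separated by three rounds of 1-WL and have the same embedding for every $L$ and every $\Th$.
\end{proposition}

\begin{proof}
Both graphs have layers $\{u\}$, $\{a,b,c\}$, $\{x,y,z,z'\}$ and the edges $ua$, $ub$, $uc$, $ax$, $ay$, $bx$, $cz'$, $xy$.
The first also has $by$ and $cz$, and the second has $bz$ and $cy$.
In both, $z$ and $z'$ are leaves and all other nodes have degree 3.
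Only in the first does $u$ have a neighbour adjacent to two leaves, which three rounds of 1-WL detect.

In both graphs, for every $j\in S_k$, the proportion of $N[j]$ that lies in $S_\ell$ is the entry $Q_{k\ell}$ of
\[
Q=\begin{pmatrix}1/4&3/4&0\\ 1/4&1/4&1/2\\ 0&1/2&1/2\end{pmatrix}\qquad(k,\ell\in\{0,1,2\}).
\]
We claim that $p^w_{uj}=\frac14\,n_j\,(Q^w)_{k0}$ for $j\in S_k$.
This holds for $w=0$, and if it holds for $w$, then \eqref{eq:walk} gives
\[
p^{w+1}_{uj}=\sum_\ell n_jQ_{k\ell}\cdot\tfrac14(Q^w)_{\ell0}=\tfrac14\,n_j\,(Q^{w+1})_{k0}.
\]
Each node has the same degree and the same layer in the two graphs, so the sums \eqref{eq:emb} agree.
\end{proof}

The exhaustive search reported in \citep{chenebaux2026} found no counterexample for three steps and three rounds among connected graphs with at most 7 nodes.
Granting that search, which we have not repeated, 8 is the least possible order for $L=3$.

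\end{document}
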